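# Forcing a Pod onto a Node in Capacity-Bounded Kubernetes Clusters is EXPTIME- to 2EXPTIME-Complete, Even without Affinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giallorenzo, Mauro and Zavattaro asked whether some sequence of deployments and deletions places a given Kubernetes pod on a given node. They proved that this is decidable in polynomial time without affinity, and in polynomial space for capacity-bounded instances. We study *pod-forceability*: can a user obtain the placement whichever feasible nodes the scheduler picks?

For capacity-bounded instances, the problem is EXPTIME-complete if the user sees where pods run, EXPSPACE-complete if the user sees nothing, and 2EXPTIME-complete if the user sees only how many pods of each type run. All three lower bounds hold on an initially empty three-node cluster whose only active constraints are static node constraints and symmetric anti-affinity. The first also holds for one fixed policy with two pod types, when the cluster is the input. With these kinds of constraints, visible placements and an empty start, two nodes or one pod type give polynomial time.

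## 1 Introduction

A Kubernetes user creates and deletes *pods*, and the scheduler decides on which *node* each new pod runs. It discards the nodes that violate a hard constraint and then chooses among the rest by a score.

Giallorenzo, Mauro and Zavattaro [1] formalized the hard constraints and studied *pod-deployability*: does some execution put a pod of type $t$ on node $n$? The problem is in PSPACE for capacity-bounded instances, and is PSPACE-complete in two fragments with inter-pod affinity. Without affinity it is polynomial, even if anti-affinity is allowed. They conclude that absence tests do not cause the jump in complexity that they cause in other models.

Their model replaces scoring by a nondeterministic choice. A negative answer is therefore a guarantee about every scheduler, but a positive answer concerns only some scheduler. An administrator who wants to move a workload, or a tenant who wants to reach a victim's machine, needs a positive answer that does not depend on the scheduler's help. We ask whether the bounds of [1] extend to this question, which we call *pod-forceability*.

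Anti-affinity behaves differently here. Suppose that type $t$ is limited to one pod, may run on node 0 or node 1, and cannot share a node with type $u$, which may run only on node 0. Then $t$ is deployable on node 1 at once. To be sure of that outcome, the user must first create $u$. Thus an exclusion acts as a prerequisite.

**Contributions.**

1. For capacity-bounded instances, pod-forceability is EXPTIME-, EXPSPACE- or 2EXPTIME-complete, depending on what the user observes. Hardness needs only three nodes, static node constraints and symmetric anti-affinity, starting from the empty cluster (Section 5).
2. With visible placements and the same kinds of constraints, EXPTIME-hardness holds for a fixed policy with two pod types, the cluster being the input (Section 6).
3. In that setting, two nodes or one pod type give polynomial time, so both numbers are optimal. With visible placements, forceability also coincides with deployability on capacity-bounded instances in which no type's constraints refer to that type (Section 4).

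The hard instances lie in the polynomial fragment of [1]. By the hierarchy theorems, its polynomial bound extends to none of the three problems, and its PSPACE bound extends to neither problem with hidden placements. These conclusions need no complexity assumption.

**Structure of the paper.** Section 2 recalls the model. Section 3 defines the problem and gives the upper bounds. Section 4 treats the easier fragments, Sections 5 and 6 give the reductions, and Section 7 discusses related work. The appendices contain the remaining proofs.

## 2 The Scheduling Model

We use the model of [1]. An instance has finite sets $\mathcal T$ of pod types and $\mathcal N$ of nodes. A *configuration* $\sigma:\mathcal T\times\mathcal N\to\mathbb N$ counts the running pods. A *selector* matches a set of types through their labels. A *topology key* $\tau$ partitions the nodes into *domains*.

Node $n$ is *feasible* for type $t$ in $\sigma$ if it passes four checks.

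- **Capacity.** The resource requests of $t$ and of the pods on $n$ fit within the capacity of $n$.
- **Static constraints.** A predicate $\mathsf{StaticOK}(t,n)$, given by node labels and independent of $\sigma$, holds. We then say that $n$ is *allowed* for $t$.
- **Anti-affinity.** For each anti-affinity term $(\varphi,\tau)$ of $t$, no pod matched by $\varphi$ runs in the $\tau$-domain of $n$.
- **Affinity and topology spread.** The constraints of these kinds declared by $t$ hold.

We need only two facts about the last check. It takes polynomial time, and it depends only on the pods matched by selectors in the constraints of $t$.

A transition adds a pod on a feasible node or deletes any pod. The target $(t_\star,n_\star)$ is *deployable* from $\sigma_0$ if some reachable configuration has $\sigma(t_\star,n_\star)\ge1$.

An instance is *capacity-bounded* if each type requests a positive amount of some resource. We take $\sigma_0$ to respect the capacities. The number $K$ of configurations that respect them is then at most exponential in the input size.

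An *anti-affinity instance* uses only the second and third checks. It is *symmetric* if, whenever $t$ has a term with key $\tau$ matching $u$, type $u$ has a term with key $\tau$ matching $t$. Kubernetes also checks the anti-affinity terms of running pods against an incoming pod. On symmetric instances this extra check changes nothing.

In our reductions, anti-affinity already limits each node to one pod per type. Unit requests and capacity $|\mathcal T|$ therefore make the instances capacity-bounded without affecting any transition.

## 3 Pod-Forceability

A *game* consists of states, an initial state $q_0$, goal states, commands, and an observation function on states. Each command $c$ gives each state $q$ a nonempty set $\mathrm{post}_c(q)$ of successors. A *strategy* maps the observations made so far to the next command. It *wins* if every infinite play that follows it visits a goal state.

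**Definition 1 (Pod-forceability).** The states are the configurations, the initial state is $\sigma_0$, and the goal is $\sigma(t_\star,n_\star)\ge1$. There are two kinds of commands.

- $\mathsf{create}(t)$ adds a pod of type $t$ on any feasible node. If there is none, the request is withdrawn and nothing changes.
- $\mathsf{delete}(t)$ removes any one pod of type $t$, if there is one.

We consider three observation modes.

- In *full* mode the user observes $\sigma$. The user may also issue $\mathsf{delete}(t,n)$, which removes a pod of type $t$ from node $n$, if there is one.
- In *status* mode the user observes the number of running pods of each type.
- In *blind* mode the observation is constant, so a strategy is a fixed script.

The target is *forceable* in a mode if the user has a winning strategy in that mode.

Our main tool is a form of Reif's subset construction [3].

**Definition 2 (Trap).** A *trap* is a family $\mathcal X$ of nonempty sets of non-goal states such that:

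1. the observation is constant on each member;
2. $\{q_0\}\in\mathcal X$;
3. for every $X\in\mathcal X$ and command $c$, some member of $\mathcal X$ is a subset of $\mathrm{post}_c(X)$.

**Lemma 3.** *A finite game has no winning strategy if and only if it has a trap.*

Full mode can be described without an adversary. A *scoring policy* is any function that selects a feasible node for each pair $(\sigma,t)$ that has one.

**Proposition 4.** *In a capacity-bounded instance, the target is deployable exactly when it is deployable under some scoring policy. It is forceable in full mode exactly when it is deployable under every scoring policy.*

A search over sets of configurations gives the upper bounds. Appendix A proves the three statements of this section.

**Theorem 5 (Upper bounds).** *For capacity-bounded instances, pod-forceability is in EXPTIME in full mode, in EXPSPACE in blind mode, and in 2EXPTIME in status mode.*

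## 4 Fragments without a Complexity Jump

Throughout this section the mode is full.

**No self-reference.** Consider a capacity-bounded instance in which no type is matched by a selector of its own constraints. If $n$ is feasible for $t$, it remains so when pods of type $t$ are added to other nodes. The user can repeat $\mathsf{create}(t)$ until a pod lands on $n$, which must happen because the other nodes have finite capacity. The user then deletes the other new pods. We call this *flooding*. It lets the user reproduce any execution.

The PSPACE-hard pebbling instances of [1, Section 6] are of this kind, so we obtain the following.

**Theorem 6.** *For capacity-bounded instances in which no type is matched by a selector of its own constraints, full-mode forceability coincides with deployability and is PSPACE-complete.*

**Two nodes.** Consider an anti-affinity instance with at most two nodes. Form a graph on $\mathcal T\times\mathcal N$ with an edge $p\to(t,n)$ if $n$ is the only feasible node for $t$ when $p$ is the only running pod. Let $F$ be the set of vertices from which the target is reachable. We claim that the target is forceable exactly when one of these conditions holds:

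1. $\sigma_0$ contains a pod in $F$;
2. some type $t$ has an allowed node, and $(t,n)\in F$ for all its allowed nodes $n$.

In either case the user can obtain a pod in $F$, in the second after emptying the cluster. The user then follows a path to the target, deleting all other pods before each step.

If neither condition holds, the scheduler can avoid $F$ forever. Suppose that no running pod is in $F$, that $n$ is feasible for $t$, and that all feasible placements of $t$ are in $F$. Since condition 2 fails, the other node is allowed but infeasible, so some running pod $p$ blocks it. With $p$ alone running, that node is still blocked and $n$ is still feasible. Hence $p\to(t,n)$ and $p\in F$, a contradiction.

**One pod type.** Consider an initially empty anti-affinity instance with one type, for which $n_\star$ is allowed. If no term matches the type, the target is forceable exactly when no other node is allowed.

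Otherwise, say that two nodes *clash* if they share a domain of a matching term. Each node holds at most one pod. If $n_\star$ clashes with no other allowed node, flooding wins. If it clashes with an allowed node $n\ne n_\star$, extend $\{n\}$ to a maximal set $M$ of pairwise non-clashing allowed nodes. Then $n_\star\notin M$, and the scheduler can stay inside $M$: an empty node of $M$ is feasible, and when $M$ is full no node is feasible.

**Theorem 7 (Polynomial fragments).** *Full-mode forceability is decidable in polynomial time for anti-affinity instances with at most two nodes, and for initially empty anti-affinity instances with one pod type.*

## 5 From EXPTIME to 2EXPTIME with Three Nodes

**Boolean games.** A *Boolean game* has states $x\in\{0,1\}^m$, an initial state $x^{\mathrm{in}}$, and two Boolean circuits $f_0,f_1$. In each round the player picks $a\in\{0,1\}$, an opponent picks $b\in\{0,1\}$, and the state becomes $f_a(x,b)$. The goal is $x_1=1$. The game is *silent* if $x_2=0$ initially and after every move.

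The next lemma restates known results [3, 4, 5] in this format. Appendix B includes a proof.

**Lemma 8.** *Deciding whether the player wins a Boolean game is EXPTIME-hard if the player observes $x$. If the player observes only $x_2$, it is 2EXPTIME-hard in general and EXPSPACE-hard for silent games.*

**Encoding.** The cluster is initially empty and has nodes $0,1,2$ in a single zone. Every type has a *list* of allowed nodes and is anti-affine to itself on the zone key. So each type has at most one pod, which we identify with the type. To *link* two types is to make them mutually anti-affine on the hostname key, so that they cannot share a node.

We represent monotone circuits as follows. A *wire* $v$ consists of three types:

| type | $v$ | $r(v)$ | $s(v)$ |
|---|---|---|---|
| list | $\{0,1\}$ | $\{1,2\}$ | $\{0,2\}$ |
| node representing true | 1 | 2 | 0 |
| node representing false | 0 | 1 | 2 |

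We link $r(v)$ to $v$ and to $s(v)$. Wires are combined in three ways.

- For a disjunction $v=u\vee u'$, link $v$ to $s(u)$ and $s(u')$.
- For a conjunction $v=u\wedge u'$, add a type $g(v)$ with list $\{0,1,2\}$. Link it to $u$, $r(u')$ and $v$.
- A *coin* consists of two wires $\beta,\bar\beta$, with the types $\beta$ and $\bar\beta$ linked. It carries the opponent's bit and its negation.

A state $x$ is carried by $2m$ wires $x_1,\bar x_1,\dots,x_m,\bar x_m$. We write $\bot$ for the assignment that makes all of them false.

The types are partitioned into eight *stages*, which form the directed graph
$$I_1\to I_2\to H,\qquad H\to A_a\to B\to C\to H\quad(a=0,1),\qquad H\to O.$$
Two stages are *adjacent* if an edge joins them in either direction. Types in distinct non-adjacent stages are mutually anti-affine on the zone key. A stage is *occupied* if one of its types is running. The graph has no triangle, so at most two stages are occupied at any time.

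The *circuit stages* $H,A_0,A_1,B,C$ each have $2m$ input wires and $2m$ output wires. For every edge $U\to V$ between circuit stages, link each input $v$ of $V$ to $s(u)$, where $u$ is the matching output of $U$. The stages have the following contents.

- **$A_a$** has a coin and a monotone circuit that maps input $x$ and coin $b$ to $f_a(x,b)$, and maps $\bot$ to $\bot$. To build it, compute each gate of $f_a$ together with its negation by De Morgan's laws. Then conjoin every output with $x_1\vee\bar x_1$.
- **$B$, $C$ and $H$** use their inputs as outputs.
- **$H$** also has an extra input $\omega$, a duplicate of $x_2$ that is linked to $C$ in the same way. It computes $z=x_1\vee(\bar x_2\wedge\omega)$, with $\omega$ as the second argument of the conjunction.
- **$I_1$** has one type $\iota$, with list $\{2\}$.
- **$I_2$** has one type $\kappa$, with list $\{0,2\}$. It is linked to $\iota$ and to those of the $2m$ inputs of $H$ that are true in $x^{\mathrm{in}}$.
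- **$O$** has one type $\pi$, with list $\{1\}$, linked to $\omega$.

The target is $(z,1)$. The instance is symmetric and is computable in polynomial time.

The user carries a state around the graph and chooses between $A_0$ and $A_1$, while the scheduler chooses the coins. Creating $\pi$ reveals $x_2$, because the creation fails when $\omega$ is on node 1. If the scheduler misreports this bit, it is forced to put $z$ on node 1.

The user may also create and delete pods in any other order. Appendix B shows that this yields neither a forged state nor extra information. The reason is that a link between circuit stages constrains the later stage only when the earlier one outputs true. A stage entered out of order can therefore be given the input $\bot$.

**Theorem 9 (Three nodes).** *For capacity-bounded instances, pod-forceability is EXPTIME-complete in full mode, EXPSPACE-complete in blind mode, and 2EXPTIME-complete in status mode. Hardness holds for initially empty symmetric anti-affinity instances with three nodes and only the hostname and zone keys.*

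## 6 EXPTIME with Two Pod Types

We now fix the policy and move the Boolean game into the node labels. The user will address individual gates by flooding. For this to work, pods of the same type in different gates must never exclude each other, so we need a different construction.

**Encoding.** There are two types $t_0,t_1$ and ten stages, arranged as
$$I_1\to I_2\to I_3\to H,\qquad H\to A_a\to A'_a\to B\to C\to H\quad(a=0,1).$$
The underlying undirected graph has no cycle of length less than five. There are thirteen topology keys: $\mathsf{rack}$, $\mathsf{net}$, $\mathsf{guard}$, and one key $\tau_U$ per stage $U$. The nodes are split into pools 0 and 1. The whole policy is:

> Type $t_p$ is allowed on pool $p$. It is anti-affine to itself on $\mathsf{rack}$, and to $t_{1-p}$ on the other twelve keys.

It remains to describe the cluster, which starts empty. All domains not specified below are single nodes.

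*Gates and nets.* A *gate* is a domain of $\mathsf{rack}$. It lies in one pool, so it holds at most one pod. Each of its nodes is a *signal* or an *escape*. A *net* is a domain of $\mathsf{net}$. It consists of signals from one pool, called its *drivers*, and escapes from the other pool. A gate *reads* the nets containing its escapes. An occupied driver blocks the escapes in its net, and an occupied escape blocks the drivers.

An ordinary gate has one signal and represents the conjunction of the nets it reads. A net represents the disjunction of its drivers. Two unary gates driving a common net compute a disjunction, and a unary gate transfers a value to the other pool. Hence every monotone circuit has such a representation of linear size.

*Stages.* The input nets of a stage are driven by pool-0 gates of its predecessors. They are read only by unary gates of the stage, its *entry gates*. Stage $H$ has one copy of its output gates for each successor.

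Stage $I_1$ is a single gate with no escape. Stage $I_2$ copies its value, and $I_3$ copies that value to the input nets of $H$ that are true in $x^{\mathrm{in}}$. Stage $A_a$ computes $f_a$ on $2m$ wires as before. The other stages compute the identity. The target is $t_1$ on the signal of an entry gate of $H$ reading $x_1$.

One domain of $\tau_U$ contains the pool-0 nodes of $U$ and the pool-1 nodes of all other stages not adjacent to $U$. Thus pods of different types cannot run in distinct non-adjacent stages.

*Coins.* Each $A_a$ contains gates connected as
$$e\to e'\to\mathit{coin}\to c_b\to d_b\qquad(b=0,1).$$
Each arrow is a net with one driver and one escape. The gate $\mathit{coin}$ has one escape and two signals, and $c_b$ reads signal $b$. The other gates are ordinary and unary. Gate $e$ reads a net computing $x_1\vee\bar x_1$, while $d_1$ and $d_0$ supply the opponent's bit and its negation.

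One domain of $\mathsf{guard}$ contains the nodes of $e,c_0,c_1$, and another contains those of $e',d_0,d_1$. Pools alternate along the arrows. So a pod in $e$ excludes pods in $c_0,c_1$, and a pod in $e'$ excludes pods in $d_0,d_1$. These exclusions let the scheduler stop the user from steering the coin by occupying the escape of $c_0$ or $c_1$. Appendix C proves correctness.

**Theorem 10 (Two pod types).** *For the fixed symmetric anti-affinity policy above, with two pod types and thirteen topology keys, full-mode forceability on an initially empty input cluster is EXPTIME-complete.*

## 7 Related Work and Conclusion

The closest work is [1], which supplies the model and the bounds whose limits we study. De Palma et al. [2] analyse reachability for serverless scheduling with affinity and anti-affinity. Both papers ask whether some execution reaches a placement. Fang et al. [8] show experimentally that tenants can use scheduling constraints to obtain co-location with a victim. We know of no earlier complexity result on forcing a placement in Kubernetes.

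The dependence of a game's complexity on observation is due to Reif [3]. Its planning versions are due to Haslum and Jonsson [5] and Rintanen [4], among others. Lemmas 3 and 8 and Theorem 5 use their methods. Our contribution is to realize these games with symmetric pairwise exclusions and unrestricted deletion, in a fragment where deployability takes one feasibility check.

Our circuit gadgets adapt familiar ideas: 3-colouring gadgets [9], forbidding paths in list colouring [10], and the two-wire encoding of negation [11]. The exclusions between stages serve the same purpose as the phase protocol of [1]. Full mode also resembles the existential pebble game, which is EXPTIME-complete when the number of pebbles is part of the input [12]. There, the number of pebbles is bounded and a player who cannot respond loses. Here, no capacity is binding and a request that cannot be served costs the scheduler nothing.

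**Conclusion.** The tractability of anti-affinity in [1] depends on resolving the scheduler's choices in favour of the target. Without that assumption, three nodes with static constraints and anti-affinity are as hard as the entire capacity-bounded model, in each observation mode. We leave open the two-node case with hidden placements, and whether the lower bounds survive without static constraints.

## A Proofs for Pod-Forceability

**Proof of Lemma 3.** Let $\mathcal X$ be a trap and fix a strategy. Put $X_0=\{q_0\}$. Given $X_0,\dots,X_i$, let $c$ be the strategy's response to their observations, and choose $X_{i+1}\in\mathcal X$ inside $\mathrm{post}_c(X_i)$. Every state of $X_{i+1}$ has a predecessor in $X_i$. By König's lemma, an infinite play passes through these sets. It follows the strategy and avoids the goal.

Conversely, suppose that no strategy wins. Call a set of states *winnable* if a single strategy wins from each of its states. Let $\mathcal X$ consist of the nonempty, non-winnable sets of non-goal states with constant observation. It contains $\{q_0\}$.

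Given $X\in\mathcal X$ and a command $c$, partition the non-goal states of $\mathrm{post}_c(X)$ by observation. If every part were winnable, the player could win from $X$ by issuing $c$ and then following the strategy for the observed part. So some part belongs to $\mathcal X$. ∎

**Proof of Proposition 4.** A shortest execution reaching the target repeats no configuration, so its choices extend to a scoring policy. Conversely, every execution under a policy is an execution of the model.

A winning strategy reaches the target under every policy. If there is no winning strategy in full mode, Lemma 3 gives a trap whose members are singletons. Their configurations are closed under deletion, because $\mathsf{delete}(t,n)$ is deterministic. Choose a policy that answers each creation by staying among them. The target is not deployable under this policy. ∎

**Proof of Theorem 5.** Start with all nonempty sets of non-goal configurations with constant observation. Repeatedly discard sets that violate condition 3 of Definition 2. A trap exists exactly when $\{\sigma_0\}$ belongs to the final family. This takes time polynomial in the input size and in $K$ in full mode, and polynomial in the input size and in $2^K$ in status mode.

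In blind mode, let $G$ be the set of goal configurations. For a script $c_0c_1\dots$, put $X_0=\{\sigma_0\}\setminus G$ and $X_{i+1}=\mathrm{post}_{c_i}(X_i)\setminus G$. By König's lemma, the script wins exactly when some $X_i$ is empty. A nondeterministic algorithm guesses the commands and stores only the current set, using exponential space. Savitch's theorem [7], which gives NEXPSPACE = EXPSPACE, completes the proof. ∎

## B The Encoding on Three Nodes

**Proof of Lemma 8.** Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2EXPTIME [6]. We use machines that halt on every branch and have two, possibly equal, transitions for each non-halting control state and symbol. In the games below, $x_1$ marks acceptance, and rejection leads to an absorbing non-goal state. All updates are computed by circuits constructible in polynomial time.

For polynomial space, the state stores the machine configuration. The bit $a$ selects existential transitions and $b$ selects universal ones. The player wins exactly when the machine accepts.

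For space $2^p$, the opponent's first $p$ bits form the address of a *watched cell*. The state stores this address, that cell's content (initialized from the input), the head position, the control state, and bookkeeping for the rounds. Each machine step is simulated as follows.

1. The player spells a symbol, claiming that it is under the head.
2. If the claim is malformed, or is false while the head is on the watched cell, the game rejects.
3. Otherwise $a$ or $b$ selects a transition for the claimed symbol, as above, and the stored data are updated. Leaving the tape causes rejection.

The bit $x_2$ reports each universal choice and is 0 at other times.

If the machine accepts, the player knows all choices made, tracks the tape, makes only true claims and wins.

If the machine rejects, fix a strategy. Let the opponent choose rejecting successors at universal steps for as long as all claims are true. Until the first false claim is complete, the observations, and hence the player's moves, do not depend on the watched address. If there is no false claim, the play rejects. Otherwise, the play that watches the cell of the first false claim rejects.

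For a deterministic exponential-space machine, this game is silent. ∎

Now fix a Boolean game and its encoding from Section 5.

**Lemma 11 (Completeness).** *If the player wins when observing $x$, the target is forceable in full mode. If the player wins when observing $x_2$, it is forceable in status mode, and also in blind mode if the game is silent.*

**Proof.** Suppose that the running types are exactly those of one predecessor of a circuit stage $V$. To *fill* $V$, process its wires in topological order. For each wire $v$, create $g(v)$ if it exists, then $v$, $r(v)$ and $s(v)$.

Every creation succeeds. When an input or a disjunction is created, the running types linked to it are on nodes 0 or 2, so node 1 is feasible. Every other type, when created, has fewer running linked types than nodes in its list.

Call a wire $v$ *high* if type $v$ lands on node 1. Then $r(v)$ must land on node 2 and $s(v)$ on node 0. This has the following consequences.

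- An input is high if the matching output of the predecessor is high, or if it is linked to $\kappa$ and $\kappa$ is on node 0.
- A disjunction with a high argument is high.
- A conjunction $v$ with two high arguments has $g(v)$ on node 0, so it is high.
- Exactly one wire of a coin is high, which defines a bit $b$.

By induction along the circuit, if the true inputs are high, then all true wires are high. False wires may be high as well.

The user first creates $\iota$ and then $\kappa$, which must land on node 0. The user deletes $\iota$, fills $H$ and deletes $\kappa$. To play a move $a$, the user fills $A_a,B,C,H$ in turn, emptying the preceding stage after each. The moves and coins define a play of the Boolean game. If it reaches $x_1=1$, then $z$ is high and the target is reached.

It remains to supply the observations that the player's strategy needs. The initial state is known. In full mode the user sees the coins and computes all later states. In a silent game, no observation is needed.

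In status mode, the user issues $\mathsf{create}(\pi)$ and $\mathsf{delete}(\pi)$ after each round. The creation fails exactly when $\omega$ is high. If $x_2=1$, then $\omega$ is high. If $x_2=0$ and $\omega$ is high, then $\bar x_2\wedge\omega$ and $z$ are high, so the target has already been reached. Until the target is reached, the user therefore learns $x_2$ correctly. ∎

**Lemma 12 (Soundness).** *If the player cannot win when observing $x$, the target is not forceable in full mode. If the player cannot win when observing $x_2$, it is not forceable in status or blind mode.*

**Proof.** A blind strategy is also a status strategy, so we treat full and status mode. Let $\mathcal X$ be a trap of the Boolean game with the corresponding observation. We construct a trap for the cluster.

*Canonical nodes.* A *valuation* of a circuit stage consists of an input, which is a state or $\bot$, and a coin bit if the stage has a coin. It determines the truth value of each wire and the stage's output. The table in Section 5 then gives each of $v,r(v),s(v)$ a *canonical node*. For a conjunction $v=u\wedge u'$, the canonical node of $g(v)$ is given in the last column below.

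| values of $u,u'$ | node of $u$ | node of $r(u')$ | node of $v$ | node of $g(v)$ |
|---|---|---|---|---|
| true, true | 1 | 2 | 1 | 0 |
| false, true | 0 | 2 | 0 | 1 |
| true, false | 1 | 1 | 0 | 2 |
| false, false | 0 | 1 | 0 | 2 |

A link between $s(u)$ and $v$ joins equal canonical nodes only if $u$ is true and $v$ is false. This never happens at a disjunction. Together with the two tables, this shows that linked types within a stage have distinct canonical nodes.

*Snapshots.* Define the output of $I_2$ to be $x^{\mathrm{in}}$ if $\kappa$ is on node 0, and $\bot$ otherwise. A *snapshot* is a configuration together with a valuation of each occupied circuit stage. An occupied stage is *live* if it has an output other than $\bot$. We require the following.

- **(S1)** Each type has at most one pod, and distinct occupied stages are adjacent.
- **(S2)** Running types of circuit stages are on their canonical nodes, except that $\omega$ may be on node 0 when $C$ is not live.
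- **(S3)** If $U\to V$, both are occupied and $V$ is a circuit stage, then the output of $U$ is $\bot$ or equals the input of $V$.

A nonempty set of snapshots is *good* if the following hold.

- **(G1)** Its members agree on the running types, the nodes of $\kappa$ and $\omega$, and the live stages.
- **(G2)** If $H$ is live, its outputs over the set form a member of $\mathcal X$. For any other live circuit stage, its outputs include a member of $\mathcal X$ as a subset.
- **(G3)** In full mode, it has only one member.

We claim that the configuration sets underlying good sets form a trap. Their observations are constant by (G1) and (G3). The empty snapshot alone is good. The wire $z$ is false on $\bot$ and on every non-goal state, so (S2) and (G2) exclude the target. It remains to answer each command with a good set of successors.

*Deletions.* Apply the command to every snapshot and forget the valuation of a stage that becomes empty. The set stays good.

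*Creations excluded by the zone key.* Consider $\mathsf{create}(t)$, with $t$ in stage $V$. If $t$ is running, or another stage not adjacent to $V$ is occupied, the command fails in every snapshot. From now on assume neither holds. Since there is no triangle, at most one stage other than $V$ is occupied.

*Creations outside circuit stages.* Creating $\iota$ fails exactly when $\kappa$ is on node 2. Creating $\pi$ fails exactly when $\omega$ is on node 1. By (G1), each outcome is the same in all snapshots.

If $t=\kappa$ and $\iota$ is running, then $H$ is empty, and we put $\kappa$ on node 0. If $\iota$ is not running, we put $\kappa$ on node 2. That node is feasible because the wires linked to $\kappa$ have list $\{0,1\}$. Both choices preserve (S3).

*Entering an empty circuit stage.* If $V$ is an empty circuit stage, we first give it a valuation. If no predecessor is live, use input $\bot$ and coin 0. The output is then $\bot$, so (S3) holds. Otherwise, use the output of the live predecessor as input, with two additions.

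- If $V=A_a$, the outputs of $H$ form some $X\in\mathcal X$. In status mode, replace each snapshot by two, one for each coin bit. The outputs of $A_a$ then form $\mathrm{post}_a(X)$, which includes a member of $\mathcal X$. In full mode, $X=\{x\}$, and we choose one bit $b$ with $\{f_a(x,b)\}\in\mathcal X$.
- If $V=H$ and the predecessor is $C$, choose a member of $\mathcal X$ included in the outputs of $C$. Keep only the snapshots whose output lies in it. No third stage is occupied, so (G2) is preserved.

When $H$ is entered from $I_2$, condition (G2) holds because $\{x^{\mathrm{in}}\}\in\mathcal X$. Stages $B$ and $C$ inherit it from their predecessor. When $C$ becomes live, $B$ is occupied and $H$ is empty, so the exception in (S2) is not in use.

*Placing a type of a circuit stage.* If $t=\omega$ and $\pi$ is running, put $\omega$ on node 0. Stage $C$ is empty, and the lists of $r(\omega)$ and $\pi$ omit node 0. So the placement is feasible and respects (S2).

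In all other cases, put $t$ on its canonical node. Links within the stage are respected, and (S3) covers links between circuit stages and links to $\kappa$. If $\omega$ is on node 0 by the exception in (S2), it could block only $s(x_2)$ in $C$. But $C$ is then not live, so that type has canonical node 2.

Finally, the canonical node of $\omega$ is the same in all snapshots. Either $H$ has input $\bot$ in all of them, or $x_2$ is constant on its inputs by (G2). So (G1) is preserved.

We have constructed a trap, and Lemma 3 applies. ∎

Theorem 9 follows from Lemmas 8, 11 and 12 and Theorem 5.

## C The Encoding with Two Pod Types

Fix a Boolean game in which the player observes $x$, and its encoding from Section 6. Every key except $\mathsf{net}$ blocks either all nodes of a gate or none. Hence, in a gate with a feasible node, any infeasible node is blocked through its net.

**Lemma 13 (Completeness).** *If the player wins, the target is forceable in full mode.*

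**Proof.** The user can put a pod in any chosen gate of pool $p$ that has a feasible node. Repeat $\mathsf{create}(t_p)$ until a pod lands in that gate, then delete the other new pods. Those pods have the same type and lie in other gates, so they do not affect the chosen gate. Each occupies a new gate, so the process ends.

Start with the gate of $I_1$ and proceed through $I_2,I_3,H$. Then follow the stages selected by the player's moves. In each stage, put pods in the true gates in topological order, and then empty the preceding stage.

No escape is occupied between these operations. At its turn, each true gate has all its escapes blocked by occupied drivers, so its pod lands on a signal. The stage keys block none of these gates, since only two adjacent stages are in use.

For a coin, occupy $e$ and $e'$, empty $e$, occupy $\mathit{coin}$, and empty $e'$. The scheduler has chosen a signal $b$. Now occupy $c_b$ and $d_b$. This order respects the guard key.

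The user thus simulates a play that follows the winning strategy. It reaches a state with $x_1=1$, and the target signal in $H$ is then occupied. ∎

**Lemma 14 (Soundness).** *If the player cannot win, the target is not forceable in full mode.*

**Proof.** By Lemma 3, there are a set $Z$ of non-goal states containing $x^{\mathrm{in}}$ and bits $b(x,a)$ such that $f_a(x,b(x,a))\in Z$ for all $x\in Z$ and both $a$.

A *valuation* of a stage is now an input $x\in Z$. In $A_a$ it also fixes the coin bit $b(x,a)$. It determines which signals of the stage are true, and an output in $Z$. Each of $I_1,I_2,I_3$ has a single valuation, with all signals true and with input and output taken to be $x^{\mathrm{in}}$.

Write $N[U]$ for the set consisting of stage $U$ and its neighbours. The scheduler maintains a *centre* stage $M$, a set $R$ with $M\in R\subseteq N[M]$, and valuations of the stages in $R$. They satisfy three invariants.

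- **(J1)** On each edge between $M$ and a stage of $R$, the output of the tail equals the input of the head.
- **(J2)** Every occupied signal outside $I_1$ belongs to a stage of $R$ and is true.
- **(J3)** In $A_a$, if the signal of $e'$ is occupied and the coin bit is $b$, then the escape of $c_b$ is unoccupied.

Initially $M=I_2$ and $R=\{I_1,I_2,I_3\}$. Deletions and failed creations preserve the invariants. Since $Z$ contains no goal state, (J2) excludes the target.

On a creation, the scheduler takes any gate with a feasible node and uses the first applicable rule.

1. If the gate is $c_b$, the signal of $e'$ is occupied and the coin bit is $b$, use the signal of $c_b$.
2. If an escape is feasible, use it.
3. Otherwise use the signal. For $\mathit{coin}$, use the true signal.

Rule 1 is legal because the pod in $e'$ keeps $d_b$ empty, so the signal of $c_b$ is not blocked. That signal is true, so the invariants hold. Rule 2 preserves (J3) because Rule 1 takes priority.

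Under Rule 3, every net read by the gate has an occupied driver. For an ordinary gate, the signal is the only feasible node. For $\mathit{coin}$, the signal of $e'$ is occupied, so the true signal is feasible by (J3). If the gate is $e'$, then $e$ is occupied, so $c_0$ and $c_1$ are empty and (J3) holds afterwards.

We must still check (J1) and (J2) under Rule 3. The gate of $I_1$ is exempt. For any other gate that is not an entry gate, the occupied drivers lie in its own stage. That stage is in $R$ and the drivers are true, so the chosen signal is true.

Consider finally an entry gate of a stage $V$, with an occupied driver in a predecessor $U$. After the placement, $U$ holds a pod of type $t_0$ and $V$ holds one of type $t_1$. The stage keys imply that
$$\text{every occupied stage belongs to }N[U]\cup N[V].\tag{1}$$

If $U=I_1$, only $I_1,I_2,I_3$ can be occupied, and we restore the initial $M$ and $R$. Otherwise $U\in R$ and the driver is true. There are three cases.

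- **$V=M$.** By (J1), the input of $V$ is the output of $U$.
- **$U=M$.** If $V\in R$, the same holds by (J1). If not, add $V$ to $R$ with the output of $U$ as its input.
- **$U\ne M\ne V$.** Then $U$ is a neighbour of $M$. No other neighbour of $M$ lies in $N[U]\cup N[V]$, since that would give a cycle of length three or four. By (1), these other neighbours are empty. Replace $R$ by $\{M,U,V\}$, keep the valuations of $M$ and $U$, and give $V$ the output of $U$ as its input. Make $U$ the new centre.

In every case (J1) holds, and the new signal is true because its driver is. So (J2) holds. The valuation of a stage with an occupied signal is never changed, so (J3) is preserved as well. The scheduler therefore avoids the target forever. ∎

Theorem 10 follows from Lemmas 8, 13 and 14 and Theorem 5.
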